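# A subspace perceptron algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth perceptron algorithm of Soheili and Peña solves $n$ homogeneous linear inequalities in $\mathcal O(\sqrt{\log n}/\rho)$ iterations, where $\rho$ is the radius of the largest ball with a unit center in the solution cone. Recent work reduces the number of matrix-vector products to $\tilde{\mathcal O}(\rho^{-2/3})$. We replace the ball by an arbitrary ellipsoid, at an additive cost logarithmic in its volume. The algorithm has no parameters and competes with all ellipsoids at once, so a cone that is thin in few directions affects the bound only through $\log(1/\rho)$. A deterministic variant replaces $1/\rho$ by the ratio of the outer radius of the cone to its inner radius. We also prove a lower bound for randomized algorithms that matches our deflated bound up to logarithmic factors.

**Key words:** perceptron algorithm, condition number, rescaling, matrix-vector complexity

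## 1 Introduction

Given $A=[a_1\ \cdots\ a_n]\in\mathbb R^{m\times n}$ with unit columns, Rosenblatt's perceptron algorithm [15] looks for a solution of

$$A^{\mathrm T}y>0. \tag{1}$$

Let $\mathcal K:=\{y:A^{\mathrm T}y\ge0\}$, and let $\mathbb B$ be the Euclidean unit ball. The customary condition measure for (1) is the thickness

$$\rho(A):=\max_{\|z\|=1}\{r:z+r\mathbb B\subseteq\mathcal K\}=\max_{\|z\|=1}\min_j a_j^{\mathrm T}z. \tag{2}$$

The perceptron algorithm needs at most $\rho(A)^{-2}$ iterations [1, 13]. Soheili and Peña [16, Theorem 1] lowered this to $2\sqrt{\log n}/\rho(A)-1$, with a constant number of products with $A$ and $A^{\mathrm T}$ per iteration.

Karmarkar, O'Carroll and Sidford have since shown that $\tilde{\mathcal O}(\rho(A)^{-7/9})$ products suffice [9], and then $\tilde{\mathcal O}(\rho(A)^{-2/3})$ [10, 11]. Here $\tilde{\mathcal O}$ hides powers of logarithms of the dimensions and of $1/\rho(A)$. Kornowski and Shamir [12] proved that the exponent $2/3$ is optimal for deterministic algorithms, and Wu and Fang [18] proved a randomized lower bound for the associated matrix game. Rescaled perceptron algorithms [6, 14] depend only logarithmically on $1/\rho(A)$, but polynomially on the dimension.

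A further polynomial improvement therefore requires a better condition measure. For a symmetric matrix $0\prec E\preceq I$, define

$$\rho_E(A):=\max_{\|z\|=1}\{r:z+rE\mathbb B\subseteq\mathcal K\}=\max_{\|z\|=1}\min_j\frac{a_j^{\mathrm T}z}{\|Ea_j\|},\qquad D(E):=\log\frac1{\det E}. \tag{3}$$

Our main result (Theorem 1) is an algorithm with four products per iteration whose expected number of iterations is

$$\mathcal O\left(\inf_{0\prec E\preceq I}\left\{\left(\frac{\log n\,\log(e/\lambda_{\min}(E))}{\rho_E(A)}\right)^{2/3}+D(E)\right\}\right).$$

The choice $E=I$ recovers the rate of [10]. Other choices can be exponentially better. For example, if a unit solution has margin $\gamma$ on all but $k$ columns, the bound is $\tilde{\mathcal O}(k+\gamma^{-2/3})$. A second result (Theorem 2) covers cones that are small in every direction.

As in [9, 10, 12], we measure complexity by the number of products. Our iterations also solve convex programs that make no further use of $A$, so they require more arithmetic than those of [16].

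The key idea is to weight each column by its distance to the subspace explored so far. A single potential then pays both for progress on (1) and for learning $A$. Several ingredients come from earlier work:

- Dual weights that are uncorrelated with all previous directions are used in totally corrective boosting [17].
- Charging products to the unexplored part of $A$ is the central idea of [9, 10].
- Sampling columns by their distance to a subspace goes back to [4].
- Determinant arguments like Lemma 1 appear in [3, 5].
- Restarting under an error bound follows [7].
- Our lower bound builds on the Gaussian argument of [2, 18].

Section 2 presents the algorithm and the main theorem. Section 3 interprets the algorithm through duality, and Section 4 proves the theorem. Section 5 treats small round cones. Section 6 gives the lower bound.

## 2 Subspace perceptron algorithm

**Assumption 1** *We have $m,n\ge2$ and $\|a_j\|=1$ for all $j$, and problem (1) is feasible.*

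Write $\rho:=\rho(A)$, and let $z_*$ attain the maximum in (2). Let $\Delta_n$ be the standard simplex, and put

$$\ell:=2+\log n,\qquad \alpha:=1-1/\ell .$$

For a subspace $U\subseteq\mathbb R^m$ and a vector $b\in\mathbb R^m$, define

$$\nu_j(U):=\operatorname{dist}(a_j,U),\qquad X(U,b):=\{x\in\Delta_n:\ b+Ax\perp U\}.$$

When $X(U,b)\ne\emptyset$, let $x(U,b)$ be a maximizer in

$$\varphi(U,b):=\max_{x\in X(U,b)}\Big(\sum_{j=1}^n(\nu_j(U)x_j)^\alpha\Big)^{1/\alpha}. \tag{4}$$

The shift $b$ is needed only in Section 5. By Gordan's theorem, $X(U,0)$ is empty exactly when $U$ contains a solution of (1).

**Subspace Perceptron Algorithm**

> **begin**
> &emsp;$U_0:=\{0\}$;
> &emsp;**for** $t=0,1,2,\dots$
> &emsp;&emsp;**if** $X(U_t,0)=\emptyset$ **then return** $y\in U_t$ with $A^{\mathrm T}y>0$;
> &emsp;&emsp;$x_t:=x(U_t,0)$;
> &emsp;&emsp;draw $j_t=j$ with probability proportional to $\nu_j(U_t)x_{t,j}$;
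> &emsp;&emsp;$U_{t+1}:=U_t+\operatorname{span}\{Ax_t,\ a_{j_t}\}$;
> &emsp;**end**
> **end**

The algorithm stores an orthonormal basis $B$ of $U_t$ and the matrix $A^{\mathrm T}B$. These determine $X(U_t,0)$, the distances $\nu_j(U_t)^2=1-\|B^{\mathrm T}a_j\|^2$, and the final linear program. Updating them takes two products with $A$ and two with $A^{\mathrm T}$.

**Theorem 1** *Under Assumption 1, the subspace perceptron algorithm always returns a solution of (1). For every symmetric $0\prec E\preceq I$, its expected number of iterations is at most*

$$1+\left(\frac{120\,\ell\,\log(e/\lambda_{\min}(E))}{\rho_E(A)}\right)^{2/3}+2D(E).$$

*With the last term replaced by $3D(E)+4\log(1/\delta)$, the bound holds with probability at least $1-\delta$. For $E=I$ the displayed bound holds with certainty.*

The proof is in Section 4. A convenient special case discounts $k$ directions. Define the *deflated thickness* $\rho_k(A)$ as the largest $\gamma\le1$ for which some unit vector $z$ and some subspace $V$ of dimension at most $k$ satisfy

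$$a_j^{\mathrm T}z\ge\gamma\operatorname{dist}(a_j,V),\qquad j=1,\dots,n. \tag{5}$$

**Corollary 1** *The expected number of iterations is at most*

$$1+\min_{k\ge0}\left\{2k\log\frac1\rho+\left(\frac{240\,\ell\,\log(e/\rho)}{\rho_k(A)}\right)^{2/3}\right\}.$$

**Proof:** Given (5), let $E$ act as $\rho I$ on $V$ and as $I$ on $V^\perp$. Put $y:=z/\gamma+z_*$. Then $\|Ea_j\|\le\operatorname{dist}(a_j,V)+\rho\le a_j^{\mathrm T}y$ and $\|y\|\le2/\gamma$. Hence $\rho_E(A)\ge\gamma/2$. Also $\lambda_{\min}(E)\ge\rho$ and $D(E)\le k\log(1/\rho)$. ■

Here are three consequences, all valid in arbitrary dimension.

1. Suppose a unit solution has margin at least $\gamma$ on all but $k$ columns. Taking $V$ to be their span gives $\tilde{\mathcal O}(k+\gamma^{-2/3})$ iterations.

2. Suppose the columns are independent samples and, for some unit $z$ and constant $C$, $\Pr(a_j^{\mathrm T}z\le s)\le Cs$ for all $s>0$. With probability at least $0.9$, we have $\rho\ge1/(20Cn)$ and at most $20Cn^{2/5}$ columns have margin below $n^{-3/5}$. This gives $\tilde{\mathcal O}(n^{2/5})$ iterations. Since $\rho$ can be of order $1/n$, the bounds of [16] and [10] give only $\tilde{\mathcal O}(n)$ and $\tilde{\mathcal O}(n^{2/3})$.

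3. Suppose that for each $k\ge1$ all columns lie within $k^{-\beta}$ of some $k$-dimensional subspace. Then $\rho_k(A)\ge\min\{1,\rho k^\beta\}$, and the bound is $\tilde{\mathcal O}(\rho^{-2/(3+2\beta)})$.

## 3 Subspace perceptron as a smoothed dual algorithm

When $X(U,0)\neq\emptyset$, linear programming duality gives

$$\max_{x\in X(U,0)}\nu(U)^{\mathrm T}x=\min\{\tau:\ A^{\mathrm T}y+\tau\mathbf 1\ge\nu(U)\text{ for some }y\in U\}.$$

The right side measures how far $U$ is from giving every column a margin as large as its unexplored part. Problem (4) smooths the left side. Indeed, since $n^{1/\alpha-1}\le e$, Hölder's inequality gives, for $x=x(U,b)$,

$$\nu(U)^{\mathrm T}x\le\varphi(U,b)\le e\,\nu(U)^{\mathrm T}x\le e\max_j\nu_j(U). \tag{6}$$

For $x\in X(U,0)$, the vector $Ax$ equals its projection onto $U^\perp$. Thus

$$\rho\le z_*^{\mathrm T}Ax\le\|Ax\|\le\nu(U)^{\mathrm T}x. \tag{7}$$

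So the sampling step is well defined. Moreover, the vectors $Ax_t$ are nonzero and mutually orthogonal, like the residuals of the conjugate gradient method. In particular, the algorithm always terminates.

## 4 Proof of the main theorem

We use two lemmas. The first accounts for the sampled columns, and the second for the vectors $Ax_t$.

**Lemma 1** *Let $0\prec E\preceq I$. If $\operatorname{dist}(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\})>e\|Ev_i\|$ for $i=1,\dots,r$, then $r\le D(E)$.*

**Proof:** The $r$-dimensional volume $\operatorname{vol}(v_1,\dots,v_r)$ is the product of these distances. Hadamard's inequality gives

$$\operatorname{vol}(v_1,\dots,v_r)\ge e^r\operatorname{vol}(Ev_1,\dots,Ev_r)\ge e^r\det(E)\operatorname{vol}(v_1,\dots,v_r).$$

The second step holds because the product of the $r$ smallest eigenvalues of $E$ is at least $\det E$. ■

**Lemma 2** *Let $g:=b+Ax(U,b)$. Let $U_+$ be a subspace containing $U$ and $g$, with $X(U_+,b)\ne\emptyset$. Then*

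$$\|g\|\le8\ell\,\big(\varphi(U,b)-\varphi(U_+,b)\big). \tag{8}$$

We will also use Hölder's inequality in the following form, for positive $s_1,\dots,s_N$:

$$N^3\le\Big(\sum_i s_i^2\Big)\Big(\sum_i\frac1{s_i}\Big)^2. \tag{9}$$

**Proof of Theorem 1:** Fix $E$, let $\lambda:=\lambda_{\min}(E)$, and let $z$ attain $\rho_E(A)$. Call column $j$ *far* at iteration $t$ if $\nu_j(U_t)>e\|Ea_j\|$. Call $t$ a *learning* iteration if, given the past, $j_t$ is far with probability at least $1/2$. Call it a *descent* iteration otherwise.

By Lemma 1, at most $D(E)$ of the sampled columns are far when drawn. Let $N_{\rm l}$ be the number of learning iterations, and let $S\le D(E)$ count those that draw a far column. Then $\mathbb E N_{\rm l}\le2\,\mathbb ES\le2D(E)$.

For the tail bound, observe that the running value of $(4/3)^{N_{\rm l}}2^{-S}$ is a supermartingale starting at $1$. By Markov's inequality, $N_{\rm l}\le3D(E)+4\log(1/\delta)$ with probability at least $1-\delta$. If $E=I$, no column is ever far and $N_{\rm l}=0$.

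It remains to count descent iterations. Put $g_t:=Ax_t$, $\varphi_t:=\varphi(U_t,0)$ and $s_t:=z^{\mathrm T}g_t/\|g_t\|$. In a descent iteration, the columns that are not far carry at least half of $\nu(U_t)^{\mathrm T}x_t$. By (6),

$$\sum_jx_{t,j}\|Ea_j\|\ge\frac{\nu(U_t)^{\mathrm T}x_t}{2e}\ge\frac{\varphi_t}{2e^2}.$$

This sum is also at least $\lambda$. Hence (3) gives

$$z^{\mathrm T}g_t\ge\frac{\rho_E(A)}{2e^2}\max\{\varphi_t,e\lambda\}.$$

Unless $t$ is the last iteration, Lemma 2 and $16e^2<120$ now yield

$$\frac1{s_t}\le\frac{120\,\ell}{\rho_E(A)}\cdot\frac{\varphi_t-\varphi_{t+1}}{\max\{\varphi_t,e\lambda\}}\le\frac{120\,\ell}{\rho_E(A)}\int_{\varphi_{t+1}}^{\varphi_t}\frac{d\tau}{\max\{\tau,e\lambda\}}.$$

The intervals of integration lie in $[0,e]$ and have disjoint interiors. The integral over $[0,e]$ equals $\log(e/\lambda)$. So the sum of $1/s_t$ over these iterations is at most $120\,\ell\log(e/\lambda)/\rho_E(A)$.

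Since the $g_t$ are orthogonal, $\sum_t s_t^2\le1$. By (9), there are at most

$$1+\big(120\,\ell\log(e/\lambda)/\rho_E(A)\big)^{2/3}$$

descent iterations. ■

**Proof of Lemma 2:** Write $\varphi,\varphi_+$ for the two optimal values, $x,x_+$ for the maximizers, and $\nu_j:=\nu_j(U)$. Clearly $\varphi_+\le\varphi$, so we may assume $g\ne0$. Let $u:=g/\|g\|$ and define

$$p_j:=\nu_jx_j,\qquad q_j:=\nu_jx_{+,j},\qquad w_j:=\max\{p_j,q_j\},\qquad\theta_j:=|a_j^{\mathrm T}u|/\nu_j.$$

Indices with $w_j=0$ contribute nothing below and are omitted. Since $u\perp U$ and $u\in U_+$,

$$\nu_j(U_+)^2\le\nu_j^2-(a_j^{\mathrm T}u)^2=\nu_j^2(1-\theta_j^2). \tag{10}$$

In particular $\theta_j\le1$. We compare both sides of (8) with

$$H:=\sum_j\frac{(p_j-q_j)^2}{w_j},\qquad Q:=\sum_jq_j\theta_j^2.$$

First, $u^{\mathrm T}(b+Ax_+)=0$, so

$$\|g\|=u^{\mathrm T}A(x-x_+)\le\sum_j\theta_j|p_j-q_j|\le\frac H2+\frac12\sum_jw_j\theta_j^2\le H+Q. \tag{11}$$

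The last step uses $w_j\le2q_j+(p_j-q_j)^2/w_j$ and $\theta_j\le1$.

Second, $x_+$ and $(x+x_+)/2$ belong to $X(U,b)$. In particular $w_j\le\varphi$ for all $j$, and $\varphi>0$ by (11). On $(0,w_j]$, the second derivative of $s\mapsto s^\alpha$ is at most $-w_j^{\alpha-2}/(2\ell)$, because $\alpha\ge1/2$ and $1-\alpha=1/\ell$. Therefore

$$\varphi^\alpha\ge\sum_j\Big(\frac{p_j+q_j}2\Big)^\alpha\ge\frac12\sum_jp_j^\alpha+\frac12\sum_jq_j^\alpha+\frac1{16\ell}\sum_jw_j^{\alpha-2}(p_j-q_j)^2.$$

Since $\sum_jp_j^\alpha=\varphi^\alpha$ and $w_j^{\alpha-1}\ge\varphi^{\alpha-1}$, we get

$$\varphi^\alpha-\sum_jq_j^\alpha\ge\varphi^{\alpha-1}\frac H{8\ell}. \tag{12}$$

Third, (10) and $(1-\theta^2)^{\alpha/2}\le1-\theta^2/4$ give

$$\sum_jq_j^\alpha-\varphi_+^\alpha\ge\frac14\sum_jq_j^\alpha\theta_j^2\ge\varphi^{\alpha-1}\frac Q4. \tag{13}$$

Add (12) and (13), multiply by $\varphi^{1-\alpha}$, and use (11):

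$$\varphi-\varphi_+\ge\varphi-\varphi^{1-\alpha}\varphi_+^\alpha\ge\frac H{8\ell}+\frac Q4\ge\frac{\|g\|}{8\ell}.\qquad ■$$

Exact maximization in (4) is not essential. For a feasible $x$ with value at least $\varphi-\varepsilon$, the same proof adds $8\ell\varepsilon$ to the right side of (8). In our applications $\|g\|\ge\rho$, so accuracy $\varepsilon=\rho/(16\ell)$ affects only the constants.

## 5 Small round cones

The thickness can also be small because $\mathcal K$ is narrow in every direction. Define its outer radius by

$$\omega:=\max\{\operatorname{dist}(y,\mathbb Rz_*):\ y\in\mathcal K,\ \|y\|\le1\}\in(0,1].$$

We show that $1/\rho$ can be replaced by $\omega/\rho$.

The following deterministic algorithm has an integer parameter $N\ge1$. It maintains a subspace $U$ and stops as soon as $U$ contains a solution of (1). Each enlargement of $U$ counts as one iteration and takes two products.

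The subroutine $\operatorname{Run}(b)$ performs $N$ steps of the form

$$g_i:=b+Ax(U,b),\qquad U:=U+\operatorname{span}\{g_i\}.$$

It *fails* as soon as $X(U,b)$ is empty, including after the last step. Otherwise it returns $\sum_i\|g_i\|^{-2}g_i\big/\sum_i\|g_i\|^{-2}$.

**Restarted Subspace Perceptron Algorithm**

> **begin**
> &emsp;$U:=\{0\}$;
> &emsp;$N$ times, add to $U$ a column farthest from $U$;
> &emsp;$\eta:=16e\,\ell\,N^{-3/2}\max_j\nu_j(U)$;
> &emsp;**for** phases $0,1,2,\dots$
> &emsp;&emsp;$g:=\operatorname{Run}(0)$;
> &emsp;&emsp;**repeat** $g:=\operatorname{Run}(\eta g/\|g\|)$ **until** it fails;
> &emsp;**end**
> **end**

**Theorem 2** *Suppose Assumption 1 holds, and that for some $0\prec E\preceq I$,*

$$N\ge\max\Big\{D(E),\ \Big(480\,\ell\,\frac\omega\rho\,\max_j\|Ea_j\|\Big)^{2/3}\Big\}.$$

*Then the restarted algorithm solves (1) within $N\big(1+\log_2^2(2/\omega)\big)$ iterations.*

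Trying powers of two for $N$ under a doubling budget costs one more logarithmic factor. With $E=I$, we obtain $\tilde{\mathcal O}((\omega/\rho)^{2/3})$ iterations. For instance, if $\omega\le\sqrt m\,\rho$, as for a cone over a cube, then $\tilde{\mathcal O}(m^{1/3})$ products suffice. This compares with $\tilde{\mathcal O}(\rho^{-2/3})$ in [10], and with $m$ for reading the whole matrix.

**Proof:** After the first $N$ steps, Lemma 1 gives $\max_j\nu_j(U)\le e\max_j\|Ea_j\|$. Since $64e^2<480$, it follows that $\eta\le\rho/(4\omega)$.

Consider a successful call $\operatorname{Run}(b)$ with $z_*^{\mathrm T}b\ge0$. Its vectors $g_i$ are orthogonal and satisfy $z_*^{\mathrm T}g_i\ge z_*^{\mathrm T}b+\rho$. Lemma 2 and (6) give $\sum_i\|g_i\|\le\eta N^{3/2}/2$. By (9), the returned vector satisfies

$$\|g\|=\Big(\sum_i\|g_i\|^{-2}\Big)^{-1/2}\le\frac\eta2,\qquad z_*^{\mathrm T}g\ge z_*^{\mathrm T}b+\rho. \tag{14}$$

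Let a phase start with subspace $U'$, and put $h':=\operatorname{dist}(z_*,U')$. Every vector returned in this phase is orthogonal to $U'$, so $z_*^{\mathrm T}g/\|g\|\le h'\le1$.

If the first call fails, $U$ contains a solution. Otherwise, by (14), this ratio starts at $2\rho/\eta\ge8\omega$ or more, and at least doubles with each further successful call. Thus $h'\ge8\omega$. In either case the phase has at most $\log_2(2/\omega)$ calls.

Suppose the phase ends with $X(U,b)=\emptyset$ while $U$ contains no solution. We claim that $h:=\operatorname{dist}(z_*,U)$ is at most $h'/2$. Assume instead that $h>h'/2\ge4\omega$.

For $y\in U$, put $v(y):=\max_j(-a_j^{\mathrm T}y)\ge0$ and $d(y):=\operatorname{dist}(y,\mathbb Rz_*)$. Since $y+v(y)z_*/\rho\in\mathcal K$,

$$h\|y\|\le d(y)\le\omega\|y\|+\frac\omega\rho v(y).$$

Hence $d(y)\le\frac{4\omega}{3\rho}v(y)$. Because $b\perp U'$ and $\|b\|=\eta$,

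$$b^{\mathrm T}y\le\eta\operatorname{dist}(y,U')\le\eta\big(d(y)+h'\|y\|\big)\le3\eta\,d(y)\le v(y).$$

So no $y\in U$ has $(b+a_j)^{\mathrm T}y>0$ for all $j$. By Gordan's theorem $X(U,b)\ne\emptyset$, a contradiction.

The distance from $z_*$ to $U$ therefore halves in each completed phase. A phase that starts at distance below $8\omega$ finds a solution in its first call. Hence there are at most $\log_2(2/\omega)$ phases. ■

## 6 A lower bound

We now show that Corollary 1 is optimal up to logarithmic factors for every sequence of deflated thicknesses. We use the model of [10, 12, 18], in which the columns satisfy only $\|a_j\|\le1$, their norms are not given, and $\rho(A)$ means the last expression in (2).

Corollary 1 extends to this model with probability $1-\delta$, at a logarithmic cost. At iteration $t$, multiply $A^{\mathrm T}$ by $\mathcal O(\log(n(t+1)/\delta))$ fresh Gaussian vectors in $U_t^\perp$. By Gaussian concentration, this gives estimates between $\nu_j(U_t)$ and $2\nu_j(U_t)$ for all $j$ and $t$. As the weight of column $j$, use the smaller of its estimate and the bound that (10) gives from its previous weight, or $1$ when $t=0$.

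These weights satisfy (10), which is all that the proof of Lemma 2 requires of them. In the proof of Theorem 1, call a column far when its weight exceeds $2e\|Ea_j\|$. Drop the bound involving $\lambda$, and integrate $d\tau/\tau$ over $[\rho,e]$, as (7) permits.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma_0\le\gamma_1\le\dots\le1$, and suppose $\tau:=\min_k\{k+\gamma_k^{-2/3}\}\ge1/c$. Every randomized algorithm that uses at most $c\tau$ products fails to solve (1), with probability at least $c$, on some $A$ with $\|a_j\|\le1$, $\rho(A)\ge\gamma_0$ and $\rho_k(A)\ge\gamma_k$ for all $k$.*

Let $G$ be a $d\times d$ standard Gaussian matrix with smallest singular value $\sigma(G)$. There are absolute constants $c_1,c_2>0$ such that

$$c_1s\le\Pr\big(\sigma(G)\le s/\sqrt d\big)\le c_2s,\qquad0<s\le1; \tag{15}$$

see [8] or [18, Theorem 4.1]. We also use three standard facts:

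- $\|G^{-1}\mathbf 1\|$ has the law of $\sqrt d/|\xi|$, where $\xi$ is standard normal.
- $\|G\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$.
- The left singular vector $u$ for $\sigma(G)$ is uniform up to sign and independent of $\sigma(G)$. In particular, $\Pr(|u^{\mathrm T}\mathbf 1|\le s)\le s$ for $d\ge3$.

**Lemma 3** *There are absolute constants $\varepsilon,\zeta>0$ such that, for $d\ge4$, any randomized algorithm using at most $d/4$ products with $G$ and $G^{\mathrm T}$ outputs $w$ with $\|Gw-\mathbf 1\|<\varepsilon$ with probability at most $1-\zeta$.*

**Proof of Theorem 3:** Let $r_i^{\mathrm T}$ be the rows of $G$. Let $A\in\mathbb R^{(d+1)\times2d}$ have the columns

$$\frac1{4\sqrt d}\begin{bmatrix}\pm r_i\\ \varepsilon/\sqrt d\mp1\end{bmatrix},\qquad i=1,\dots,d.$$

Each product with $A$ or $A^{\mathrm T}$ takes one product with $G^{\mathrm T}$ or $G$. A solution $(w,t)$ of (1) satisfies $|r_i^{\mathrm T}w-t|<\varepsilon t/\sqrt d$ for all $i$. Hence $t>0$ and $\|G(w/t)-\mathbf 1\|<\varepsilon$.

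For large $d$, with probability at least $1-\zeta/2$, we have $\|G\|\le3\sqrt d$ and $\|G^{-1}\mathbf 1\|\le4\sqrt d/\zeta$. On this event all columns have norm at most $1$. The vector $(G^{-1}\mathbf 1,1)$ has inner product $\varepsilon/(4d)$ with every column, so $\rho(A)\ge c_3d^{-3/2}$ for an absolute constant $c_3>0$. By Lemma 3, an algorithm with at most $d/4$ products fails with probability at least $\zeta/2$ on some such matrix.

Take $d:=\lfloor c_4\tau\rfloor$, with $c_4$ small enough that $d\le\tau/2$ and $c_3d^{-3/2}\ge(2/\tau)^{3/2}$. For $k\le d$, the definition of $\tau$ gives

$$\gamma_k\le(2/\tau)^{3/2}\le\rho(A)\le\rho_k(A).$$

For $k>d$, we have $\rho_k(A)=1$. ■

**Proof of Lemma 3:** Let $V$ be the span of the vectors multiplied by $G$. Let $L$ be the span of $GV$ and the vectors multiplied by $G^{\mathrm T}$, so that $\dim L\le d/4$. After the algorithm stops, reveal $G^{\mathrm T}$ on all of $L$.

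By rotational invariance, applied one product at a time, the block of $G$ from $V^\perp$ to $L^\perp$ is standard Gaussian given the revealed information and the algorithm's random seed. Write $P_L$ for the projection onto $L$. The known subspace

$$S:=\{y\in V^\perp:\ P_LGy\in GV\}$$

has dimension at least $d':=d-\dim L$, since $G$ is almost surely invertible.

For $y\in S$, choose $v\in V$ with $Gv=P_LGy$. Then $G(y-v)=P_{L^\perp}Gy$ and $\|y-v\|\ge\|y\|$. So $\sigma(G)$ is at most the smallest singular value of a conditionally standard Gaussian $d'\times d'$ matrix. By (15), for $\varepsilon\le1$,

$$\Pr\big(\sigma(G)\le\varepsilon/\sqrt d\ \big|\ w\big)\ge c_1\varepsilon/2. \tag{16}$$

Choose an absolute constant $C$ such that $\|G^{-1}\mathbf 1\|+1/\sigma(G)\le C\sqrt d$ with probability at least $3/4$. We may assume that the algorithm succeeds with probability at least $3/4$. Then $\|w\|\le C\sqrt d$ with probability at least $1/2$. By (16), the event

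$$\|w\|\le C\sqrt d\quad\text{and}\quad\sigma(G)\le\varepsilon/\sqrt d$$

has probability at least $c_1\varepsilon/4$.

Success on this event forces $|u^{\mathrm T}\mathbf 1|\le\varepsilon+\sigma(G)\|w\|\le(1+C)\varepsilon$. By (15) and independence, the event and success occur together with probability at most $c_2(1+C)\varepsilon^2$. For small enough $\varepsilon$ this is at most $c_1\varepsilon/8$. The lemma follows with $\zeta:=\min\{1/4,\ c_1\varepsilon/8\}$. ■
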